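# Local Stability in Two Models of Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hopkins (1999) found that, in two-person games, an equilibrium which is stable (unstable) for all perturbed best response dynamics is also stable (unstable) for two forms of noisy replicator dynamics. These equations give the expected motion of stochastic fictitious play and of perturbed reinforcement learning respectively. This paper gives an elementary proof. Stability is obtained at every noise level from a single eigenvector, with no classification of games. Instability is obtained, as in the original argument, for small noise. Equilibria need not be regular or fully mixed.

*Journal of Economic Literature* classification numbers: C72, D83.

Keywords: Reinforcement Learning, Fictitious Play, Local Stability.

## 1 Introduction

Why should players who merely repeat what has paid well settle on the same equilibria as players who form beliefs and optimise? Hopkins (1999) gives two answers. First, one form of noisy reinforcement learning, in the style of Erev and Roth (1998), has the same expected motion as exponential fictitious play, apart from speed. This is a direct calculation. Second, even where the motions differ, stability or instability under all perturbed best response dynamics carries over to noisy reinforcement learning. This is his Proposition 13, and it is the subject of the present paper.¹

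His proof of stability begins by classifying the reasons why an equilibrium might be stable. One player's payoff matrix may vanish, the game may be a rescaled zero sum game, or one player may be close to a pure strategy. Each case then needs its own argument. The classification rests on the theorem of Hofbauer and Hopkins (2005) that only games equivalent to zero sum games have mixed equilibria which are stable for every perturbation. The zero sum case also uses a criterion of Hofbauer and Sigmund (1998) and a result on products of definite matrices.

None of this is needed if one argues in the opposite direction. Suppose that reinforcement learning is not stable. An eigenvector of its linearisation supplies a deviation for each player which is encouraged by the deviation of the other. Scaling down the perturbation and adding one quadratic term then makes fictitious play move away along exactly these deviations. That is the whole proof of stability at a given noise level. Instability for small noise follows from continuity of eigenvalues, as Hopkins argued. Here I also allow for the movement of the equilibrium as the noise changes.

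The ingredients have precedents. Testing stability against a specially chosen perturbation is the approach of Hofbauer and Hopkins (2005). So and Ma (2025) take it too, using the fact that two vectors with positive inner product are related by a positive definite matrix. My formula for that matrix is the symmetric rank one update from numerical optimisation. Chasnov et al. (2020) study gradient learning by treating an eigenvector one player at a time. The rotation in Lemma 1 is a standard device for pairs of quadratic forms (see Dines, 1941; Sturm and Zhang, 2003). The contribution here is to combine these so as to bypass the classification. No result from those papers is assumed.

Section 2 sets out the two models and compares their expected motion. Section 3 treats local stability. Section 4 lets the players' relative speed of learning be endogenous, and Section 5 concludes.

¹ Proposition numbers in references to Hopkins are those of the October 1999 paper. The published version (Hopkins, 2002) announces the stability result for mixed equilibria.

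## 2 The Two Models and Their Expected Motion

Two players have mixed strategies $x\in S_N$ and $y\in S_M$, and payoffs $x\cdot Ay$ and $y\cdot Bx$. Write $z=(x,y)$ and

$$C=\begin{pmatrix}0&A\\ B&0\end{pmatrix}.$$

A change in a mixed strategy lies in the tangent space of vectors whose entries sum to zero. Adding the same constant to every entry of a payoff vector or gradient has no effect on choice, so I identify these vectors with their orthogonal projections on the tangent space. In the same way, matrices are treated as maps between tangent spaces whenever inverses, eigenvalues or definiteness are concerned. Positive definite matrices are understood to be symmetric, and block diagonal matrices have one block for each player.

For a nonzero vector $\rho\ge0$, let

$$R(\rho)=\operatorname{diag}(\rho)-\frac{\rho\rho^T}{\sum_i\rho_i}.$$

On the simplex this is the replicator operator. It annihilates constant vectors and takes values in the tangent space. If every $\rho_i$ is positive, then $\operatorname{diag}(1/\rho_i)R(\rho)p$ differs from $p$ by a constant vector. Hence, on the tangent space,

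$$R(\rho)=\operatorname{diag}(1/\rho_i)^{-1}.\tag{1}$$

In stochastic fictitious play each player $k$ has a *perturbation* $\psi_k$. This is a $C^2$ function with negative definite Hessian whose $i$th partial derivative tends to infinity as the $i$th probability tends to zero. Given a belief $v$ and a noise level $\lambda>0$, the first player maximises $x\cdot Av+\lambda\psi_1(x)$. Her choice $x=\overline{BR}_1(v)$ is the interior solution of

$$Av+\lambda\psi_1'(x)=0.\tag{2}$$

The second player does likewise. The expected motion of beliefs is given by the *perturbed best response dynamics*

$$\dot u=\overline{BR}_1(v)-u,\qquad \dot v=\overline{BR}_2(u)-v.\tag{3}$$

Their rest points are the *perturbed equilibria*. I call $H=\operatorname{diag}(H_1,H_2)$, where $H_k=-\psi_k''$, the *curvature* of the perturbations.

In reinforcement learning a player chooses actions with probabilities proportional to her propensities. She then adds the realised payoff, assumed positive, to the propensity of the action chosen. Noise takes one of two forms. Either every propensity receives a further $\lambda$, or the chosen action $i$ receives a further $-\lambda\log x_i$. These lead to specifications (27) and (28) of Hopkins. Associate with them, respectively,

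$$\phi(x)=\sum_i\log x_i\quad\text{(logarithmic)},\qquad \phi(x)=-\sum_i x_i\log x_i\quad\text{(entropic)}.\tag{4}$$

If the propensities sum to $Q$ and receive an increment $r$, then $x$ changes by $(r-x\sum_i r_i)/(Q+\sum_i r_i)$. The expectation of the numerator is $R(x)(Ay+\lambda\phi'(x))$ in both cases. To first order in the step size $1/Q$, the expected motion is therefore given by the *noisy replicator dynamics*

$$\dot x=R(x)\big(Ay+\lambda\phi'(x)\big),\qquad \dot y=\mu R(y)\big(Bx+\lambda\phi'(y)\big).\tag{5}$$

Here $\mu>0$ is the ratio of the players' step sizes. It equals one under Hopkins's "rebalancing" assumption. Until Section 4 it is any positive constant.

The following restates the calculations behind his Propositions 3 to 5.

**Proposition 1** *The interior rest points of (5) are the perturbed equilibria for $\psi_k=\phi$. For any perturbations, the current strategies $x=\overline{BR}_1(v)$ and $y=\overline{BR}_2(u)$ along a solution of (3) satisfy*

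$$\dot x=(\lambda H_1)^{-1}\big(Ay+\lambda\psi_1'(x)\big),\qquad \dot y=(\lambda H_2)^{-1}\big(Bx+\lambda\psi_2'(y)\big).\tag{6}$$

*With entropic perturbations, entropic noise and $\mu=1$, the vector field (6) is $1/\lambda$ times (5). The two then have the same interior orbits, rest points and stability properties.*

**Proof:** By (1), $R$ is invertible in the interior. So (5) is at rest exactly when both players' first order conditions hold at $(u,v)=(x,y)$. Differentiating (2) with respect to time gives $\lambda H_1\dot x=A(y-v)=Ay+\lambda\psi_1'(x)$, and similarly for $y$. In the entropic case $H_1=\operatorname{diag}(1/x_i)$, whose inverse is $R(x)$. ∎

## 3 Local Stability

I use the principle of linearisation. A rest point of a $C^1$ vector field is asymptotically stable if all eigenvalues of the Jacobian have negative real part, and is unstable if some eigenvalue has positive real part.

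By (2), the derivative of $\overline{BR}_1$ is $(\lambda H_1)^{-1}A$. The Jacobian of (3) at a rest point is therefore

$$(\lambda H)^{-1}C-I.\tag{7}$$

At an interior rest point of (5) the bracketed terms vanish, so the Jacobian there is

$$J=P(C-D),\qquad P=\operatorname{diag}\big(R(x),\mu R(y)\big),\quad D=-\lambda\operatorname{diag}\big(\phi''(x),\phi''(y)\big).\tag{8}$$

The next lemma connects the two.

**Lemma 1** *Let $P$ and $D$ be any positive definite block diagonal matrices. Suppose that $P(C-D)$ has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Then there are nonzero real tangent vectors $\xi,\eta$ such that*

$$\xi\cdot A\eta\ge\xi\cdot D_1\xi,\qquad \eta\cdot B\xi\ge\eta\cdot D_2\eta.\tag{9}$$

*Moreover, there is a symmetric block diagonal $K$ such that $K-D/4$ is positive semidefinite and $K^{-1}C$ has the eigenvalue $2$.*

**Proof:** For real $w=(\xi,\eta)$, put $f_1(w)=\xi\cdot(A\eta-D_1\xi)$ and $f_2(w)=\eta\cdot(B\xi-D_2\eta)$. Let $a+ib$ be an eigenvector for $s$, so that $(C-D)(a+ib)=sP^{-1}(a+ib)$. Multiply the $k$th block of this equation by $(a_k-ib_k)^T$ and take real parts:

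$$f_k(a)+f_k(b)=(\operatorname{Re}s)\big(a_k\cdot P_k^{-1}a_k+b_k\cdot P_k^{-1}b_k\big)\ge0,\qquad k=1,2.\tag{10}$$

If $s$ is real, choose $b=0$ and take $w=a$. Otherwise every eigenvector for $s$ has both $a\neq0$ and $b\ne0$. Replace the eigenvector by $e^{i\theta}(a+ib)$. As $\theta$ runs from $0$ to $\pi/2$, the pair $(a,b)$ turns into $(-b,a)$, so at some angle $f_1(a)=f_1(b)$. By (10), $f_1$ is then nonnegative at both $a$ and $b$, and $f_2$ is nonnegative at one of them. Take that one as $w$.

Either way, $w=(\xi,\eta)\neq0$ satisfies (9). If one of $\xi,\eta$ were zero, (9) would force the other to be zero, so both are nonzero.

Now let $p=\frac12A\eta-\frac14D_1\xi$. By (9), $p\cdot\xi>0$. The matrix

$$K_1=\frac14D_1+\frac{pp^T}{p\cdot\xi}$$

satisfies $K_1\xi=\frac12A\eta$. Define $K_2$ in the same way, with $K_2\eta=\frac12B\xi$. Then $Cw=2Kw$. ∎

The stability half of Hopkins's result follows at once.

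**Proposition 2** *Let $\hat z$ be an interior rest point of (5), for either form of noise and any $\lambda,\mu>0$. Suppose that $\hat z$ is asymptotically stable for all perturbed best response dynamics with noise level $\lambda$ that have it as a rest point. Then it is asymptotically stable for (5). It is enough to assume this for perturbations whose curvature is everywhere at least a quarter of that of $\phi$.*

**Proof:** If $\hat z$ is not asymptotically stable for (5), then Lemma 1 applies to (8). With $p$ and $\xi$ as in its proof, define

$$\psi_1(x)=\frac14\phi(x)-\frac{(p\cdot x)^2}{2\lambda\,p\cdot\xi}+\ell\cdot x,$$

where the vector $\ell$ is chosen so that $\psi_1'(\hat x)=\phi'(\hat x)$. Define $\psi_2$ likewise. These are perturbations of the stated kind. They have $\hat z$ as a perturbed equilibrium, and $\lambda H=K$ there. Hence (7) has the eigenvalue $2-1=1$, contrary to the hypothesis. ∎

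The three cases of the original proof played no part, but they can be read off from (9). Those inequalities make both $\xi\cdot A\eta$ and $\eta\cdot B\xi$ positive. This is impossible if $A$ or $B$ is zero. It is also impossible in a rescaled zero sum game, where one form is a negative multiple of the other. Finally, multiplying the inequalities gives $d_1d_2\le\|A\|\|B\|$, where $d_k$ is the least eigenvalue of $D_k$. This fails if, for given $\lambda$, either player is close enough to a pure strategy. It also fails near a strict equilibrium when $\lambda$ is small.²

In all these cases, then, $\hat z$ is asymptotically stable for (5). The same reasoning, with $\lambda H$ in place of $D$ and $(\lambda H)^{-1}$ in place of $P$, shows that they satisfy the weaker hypothesis in the last sentence of Proposition 2.

² If $x_1=1-\delta$ and $\sum_i\xi_i=0$, the Cauchy–Schwarz inequality gives $\sum_{i>1}\xi_i^2/x_i\ge(\sum_{i>1}|\xi_i|)^2/\delta\ge|\xi|^2/(2\delta)$. So $d_1\ge\lambda/(2\delta)$ for entropic noise and $d_1\ge\lambda/(2\delta^2)$ for logarithmic noise, while always $d_2\ge\lambda$. Near a strict equilibrium, (2) makes $\delta$ exponentially small in $1/\lambda$ in the first case and $O(\lambda)$ in the second. Both $d_1$ and $d_2$ then tend to infinity as $\lambda\to0$.

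The instability half has content only for small noise. At a given $\lambda$, a large multiple of $\phi$ plus a suitable linear term keeps $\hat z$ at rest and makes (7) close to $-I$. So no point is unstable for every perturbation. Hopkins accordingly argues for $\lambda$ sufficiently small.

To make this precise, say that a sequence $z_n$ *approaches* a Nash equilibrium $z^*$ if $z_n$ is an interior rest point at noise level $\lambda_n$, with $\lambda_n\to0$ and $z_n\to z^*$. Call $z^*$ *stable (unstable) for small noise* under given dynamics if such sequences exist and, in each of them, all but finitely many terms are asymptotically stable (unstable). How small the noise must be may depend on the perturbations.

**Proposition 3** *If a Nash equilibrium is stable (unstable) for small noise under (3) for every pair of perturbations, then it is stable (unstable) for small noise under (5), for either form of noise and any $\mu>0$.*

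**Proof:** In the Appendix. ∎

This proposition uses the whole class of perturbations that Hopkins defines, including those whose curvature behaves irregularly near the boundary. At a boundary equilibrium its stability hypothesis is therefore demanding, and Proposition 2 is the more useful statement.

## 4 Dropping the Rebalancing Assumption

Without rebalancing, the ratio of step sizes depends on the payoffs that the players accumulate. The expected motion is then given by (5) together with

$$\dot\mu=\mu\,(x\cdot Ay-\mu\,y\cdot Bx).\tag{11}$$

When payoffs are positive, each interior rest point $\hat z$ of (5) extends to a rest point of this larger system, with $\hat\mu=\hat x\cdot A\hat y/\hat y\cdot B\hat x$. Hopkins's Proposition 22 follows by the same observation that he uses.

**Proposition 4** *If all payoffs are positive, Propositions 2 and 3 hold for the system (5), (11) at the rest points $(\hat z,\hat\mu)$.*

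**Proof:** At a rest point the derivative of (5) with respect to $\mu$ is zero. The Jacobian is thus block triangular, and its eigenvalues are those of $J$ together with $-\hat x\cdot A\hat y<0$. The proofs of Propositions 2 and 3 work by showing that all eigenvalues of $J$ have negative real part, or that one has positive real part. The proof of Proposition 3 allows $\mu$ to vary along the sequence provided it has a positive limit, as $\hat\mu$ does. ∎

## 5 Conclusions

To transfer local stability from stochastic fictitious play to reinforcement learning, one does not need to know which games are stable. Any failure of stability under reinforcement learning yields a perturbation under which fictitious play fails too. Since Lemma 1 holds for arbitrary positive definite blocks, the argument does not depend on the particular form of the replicator operator. It does use the fact that there are two players, because the rotation deals with only two quadratic forms.

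Like the propositions that they reprove, the results here concern the equations of expected motion. I have not revisited Hopkins's global convergence results, or the stochastic approximation theory that links these equations to the random processes.

## Appendix

Fix a Nash equilibrium $z^*$. Call a pure strategy *used* if it has positive probability at $z^*$, and *unused* otherwise. Let $E$ be the diagonal matrix with entry one for each unused strategy and zero for each used strategy. The following lemma says that curvature can be prescribed along a sequence of equilibria. If $z^*$ is fully mixed, only the first paragraph of its proof is needed.

**Lemma 2** *Suppose that, for every pair of perturbations, some sequence of perturbed equilibria approaches $z^*$. Let $K$ be positive definite and block diagonal, and let $c(\lambda)\ge0$ be any function. Then there are perturbations, and a sequence of their equilibria $z_n$ approaching $z^*$, such that the curvature at $z_n$ is $K+c(\lambda_n)E$.*

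**Proof:** Choose $\varepsilon>0$ smaller than every positive entry of $z^*$. Let $g$ be a smooth function on $(0,\infty)$ which decreases strictly from infinity to zero on $(0,\varepsilon]$ and vanishes thereafter. Extend each $K_k$ to act as the identity on constant vectors. Give the first player the perturbation with gradient $-K_1x+(g(x_i))_i$, and treat the second player likewise. Take equilibria $z_n$ approaching $z^*$. After passing to a subsequence, the used probabilities all exceed $\varepsilon$, so $g$ contributes no curvature in those coordinates.

After passing to a further subsequence, each unused probability $z_{n,i}$ lies below $\varepsilon$ and decreases strictly to zero. For each unused $i$, replace $g$ by a smooth nonincreasing function $g_i$ with

$$g_i(z_{n,i})=g(z_{n,i}),\qquad g_i'(z_{n,i})=-c(\lambda_n)\qquad\text{for all }n.$$

Such a function exists because the points accumulate only at zero and the prescribed values are strictly monotone: make $g_i$ affine on a short enough interval around each point, and join the pieces monotonically. It still tends to infinity at zero, so the new functions are perturbations. The first order conditions at $z_n$ are unchanged, and the curvature is as required. ∎

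**Proof of Proposition 3.** By Proposition 1 and the hypothesis for $\psi_k=\phi$, some sequence of rest points of (5) approaches $z^*$. Take any such sequence and let $J_n$ be its Jacobians. The relative speed may be any $\mu_n\to\mu>0$.

*Stability.* Suppose that some $J_n$ has an eigenvalue with nonnegative real part. Lemma 1 gives a $K$ for which $K^{-1}C$ has the eigenvalue $2$. Apply Lemma 2 with this $K$ and $c=0$. Along the resulting sequence, (7) has the eigenvalue $2/\lambda-1$. This is positive for small $\lambda$, contrary to the hypothesis.

*Instability.* Let $R^*=\operatorname{diag}(R(x^*),R(y^*))$. I first show that $R^*C$ has an eigenvalue with positive real part. Let $K$ be diagonal, with entry $1/z_i^*$ for each used strategy and $1$ for each unused strategy. By (1),

$$(K+cE)^{-1}\to R^*\quad\text{as }c\to\infty.$$

If $R^*C$ had no such eigenvalue, then by continuity of eigenvalues one could choose $c(\lambda)$ so that all eigenvalues of $(K+c(\lambda)E)^{-1}C$ have real part less than $\lambda$. By (7), Lemma 2 would then give a sequence of asymptotically stable perturbed equilibria approaching $z^*$, contrary to the hypothesis.

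So let $(\xi,\eta)$ be an eigenvector of $R^*C$ with eigenvalue $s$, where $\operatorname{Re}s>0$. It lies in the range of $R^*$, and so vanishes on unused strategies. Put $P^*=\operatorname{diag}(R(x^*),\mu R(y^*))$ and $w=(\xi,\sqrt\mu\,\eta)$. Then $P^*Cw=\sqrt\mu\,s\,w$. It remains to check that $J_n$ converges to a matrix which agrees with $P^*C$ on $w$.

For entropic noise, (1) and (8) give $J_n=P_nC-\lambda_n\operatorname{diag}(I,\mu_nI)$, which tends to $P^*C$.

For logarithmic noise, $R(x)\phi'(x)=(1-Nx_i)_i$, so (5) is polynomial in $(z,\lambda,\mu)$. Hence $J_n$ tends to the Jacobian at $z^*$ of $(R(x)Ay,\ \mu R(y)Bx)$. All of a player's used strategies earn the same payoff at $z^*$, so $R(x)Ay^*=0$ and $R(y)Bx^*=0$ whenever $x$ and $y$ put weight only on used strategies. The derivatives of $R$ therefore contribute nothing in the direction $w$, and the limiting Jacobian sends $w$ to $P^*Cw$.

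In both cases the limit has the eigenvalue $\sqrt\mu\,s$. Thus $J_n$ has an eigenvalue with positive real part for all large $n$. ∎

Hopkins's own proof evaluates the Jacobians for all perturbations at one and the same perturbed equilibrium. Proposition 3 holds under that convention too. Fix a sequence of rest points $z_n$ of (5) approaching $z^*$, and for each $n$ add to every perturbation the linear term that makes $z_n$ a rest point of (3). If, for every pair of perturbations, all but finitely many $z_n$ are asymptotically stable (unstable) for (3), then the same is true for (5). The proof is unchanged, except that Lemma 2 starts from the given sequence.
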